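# A SQUARE-ROOT LAW FOR GROUPING AGENT COLLECTIVES UNDER FINITE-PRECISION LINEAR TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group summaries make capability discovery cheap only when the capability is concentrated in some group. We ask how many equal-sized groups a registry needs in order to guarantee such concentration for every population and for all tasks at once. Records have $d$ integer coordinates of $b$ bits. A task is a threshold on a linear score with $b$-bit weights, and we consider all tasks met by at least a fraction $q$ of the collective. In the range $C\log d\le b\le\log(1/q)\le db/C$, for a large constant $C$, the required number of groups satisfies
$$\log K=\Theta\Big(\sqrt{d\,b\,\log(1/q)}\Big).$$
Above this order, every population can be grouped so that one query finds a qualified entity with any fixed confidence. Below it, some population forces almost as many queries as blind search, whatever the grouping and the summaries. At $b=\log(1/q)$ the answer is $(1/q)^{\Theta(\sqrt d)}$, whereas covering arguments and combinatorial Macbeath regions give an exponent linear in $d$. The main tool is a theorem on almost positive submatrices of low-rank integer matrices, whose exponent depends only logarithmically on the size of the entries.

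## 1 INTRODUCTION

A coordinator searching a large collective of models, tools and services cannot inspect every entity. Anonymous (2027) proposed a two-tier model for this problem. The entities are divided into $K$ groups, each group publishes a free summary, and a costly query reveals one random member of a chosen group. Their algorithm SIEVE uses $O(1/\beta)$ queries, at constant confidence, when some group holds the capability at density $\beta$.

That density is an assumption about the registry. In their RapidAPI experiment, replacing the published categories by random groups raises the cost from 8 queries to 59. Their theory takes the groups as given, and its guarantee counts only entities in groups where the capability is already dense.

We study the choice of groups. A registry knows the records of its entities but not the task that will arrive. How many equal-sized groups does it need so that every task met by a fraction $q$ of the collective fills almost all of some group? We answer this for tasks given by a linear score. These include weighted benchmark scores, similarity to an embedding, and lists of requirements combined with a quality threshold.

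Standard geometric tools give $(1/q)^{O(d)}$ groups in dimension $d$. At moderate precision the true exponent is much smaller. The logarithm of the number of groups is of the order of the geometric mean of $db$, the length of a record in bits, and $\log(1/q)$, the rarity of a task in bits. Our contributions are as follows:

- **A dense-rectangle theorem.** Consider a rank-$r$ matrix of nonzero integers bounded by $U$, of which a fraction $q$ are positive. It has a 99% positive submatrix of relative size $(q/(2rU))^{O(\sqrt r)}$. A sharper bound holds when $q$ is very small (Thm. 1).
- **A grouping for every population.** If $\log d\le b\le\log(1/q)\le db$, then $2^{O(\sqrt{db\log(1/q)})}$ groups suffice. At any fixed confidence, one query then returns an entity in the top $q$ fraction of the whole collective (Thm. 2 and Cor. 1).
- **A matching lower bound.** Fix $\varepsilon>0$ and narrow this range by constant factors. With a smaller constant in the exponent, some population requires $\Omega(q^{-1+\varepsilon})$ queries under every grouping (Thm. 3).
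- **The scope of the law.** An exponent linear in $d$ becomes necessary if a group must be entirely qualified, or if a task may impose two linear constraints (Sec. 6).

The results concern the existence of groupings. We do not optimize the time to compute them, and we do not determine the answer at unbounded precision. Sec. 2 reviews earlier work, Secs. 3 and 4 give the model and the construction, and the Appendix completes the proofs.

## 2 RELATED WORK

Grouping points so that ranges align with the groups is a classical problem. Partitions with low crossing number (Chazelle & Welzl, 1989; Matoušek, 1992) and the packing lemma of Haussler (1995) all have exponents governed by the dimension itself. The closest notion to ours is the Mnet, a system of combinatorial Macbeath regions (Mustafa & Ray, 2017; Dutta et al., 2019). For halfspaces in $\mathbb R^d$, it consists of $O_d(q^{-\lfloor d/2\rfloor})$ large sets, one of which lies inside any halfspace of mass $q$. Mnets give exact containment at any precision. We allow a small unqualified fraction and bound the precision. Recent work on equitable partitions (arXiv:2612.24049) pursues the opposite goal of making every part resemble the whole population.

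Square-root exponents are known in communication complexity. Babai et al. (1986) found one for set disjointness under product distributions. Lovett (2016) proved that a Boolean matrix of rank $r$ has a constant submatrix of relative size $2^{-O(\sqrt r\log r)}$. Rothvoß (2014) reproved this with random hyperplanes, and Sudakov & Tomon (2025) removed the logarithm. For entries in $\{0,\dots,U\}$, Hunter et al. (2024) obtain a constant submatrix of relative size $2^{-O(U\sqrt r)}$. For arbitrary real entries, Alon et al. (2005) obtain a submatrix of constant sign and relative size $2^{-O(r)}$.

Several of our ingredients come from this literature. The random-hyperplane step is Rothvoß's, and normalizing a factorization to isotropic position is familiar from Forster (2002). Passing to the common neighborhood of random rows is dependent random choice (Fox & Sudakov, 2011). Summing those rows extends the unions of random sets used by Alon & Frankl (1985). Our peeling argument resembles the density-restoring partitions of Göös et al. (2017). The lower bound combines a standard character-sum estimate (Chor & Goldreich, 1988) with the lifting of hyperplanes to halfspaces by squaring (Erickson, 2000).

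**Positioning of this work:** Anonymous (2027) ask how large the summaries must be for a given grouping. We ask how many groups are needed before any summary can help. The new technical point is that a square-root exponent survives when the entries range over many scales and the desired sign is rare. We obtain it by renormalizing after every restriction and tracking squared entries. A separate argument on the depth of sample means gives the optimal dependence on $q$.

## 3 PROBLEM FORMULATION

Logarithms are in base 2 unless written $\ln$, and $\ell:=\log(1/q)$. The collective has $N$ entities. Entity $i$ has a record $a_i\in\mathbb Z^d$ whose coordinates have absolute value at most $2^b$. Records may repeat.

A **task** is a pair $\tau=(w,\theta)$, where $w\in\mathbb Z^d$ satisfies the same bound and $\theta\in\mathbb R$. Entity $i$ is **qualified** if $\langle w,a_i\rangle\ge\theta$. Every task with a qualified entity is equivalent to one with an integer threshold in $[-d4^b,d4^b]$, so there are $2^{O(db)}$ tasks to consider.

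This form covers a list of requirements together with a quality threshold. Suppose a record contains 0/1 attributes and a score $s\in\{0,\dots,S\}$. For $\theta\ge0$, the condition "has every attribute in $J$ and score at least $\theta$" is
$$(S+1)\sum_{j\in J}a_j+s\ \ge\ (S+1)|J|+\theta .$$

### 3.1 Strata and Queries

**Assumption 1 (Balanced Strata).** $K$ divides $N$. A *grouping* is a partition of the entities into $K$ strata of size $n=N/K$. It may depend on the records but not on the task.

Some constraint on stratum sizes is needed, since a stratum with one member is simply a directory entry.

**Assumption 2 (Query Procedure).** As in Anonymous (2027), a query to a stratum reveals a uniformly random member not yet revealed. The coordinator returns a revealed entity. A blind pick from a stratum counts as one more query.

Write $T(\tau)$ for the qualified fraction of the collective and $T_c(\tau)$ for that of stratum $c$.

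**Definition 1.** A grouping is **$(q,\varepsilon)$-concentrating** if every task with $T(\tau)\ge q$ has a stratum with $T_c(\tau)\ge1-\varepsilon$.

### 3.2 The Score Matrix

For tasks with integer thresholds as above, define
$$M(i,\tau):=2(\langle w,a_i\rangle-\theta)+1. \tag{1}$$
This matrix has rank at most $d+1$. Its entries are odd integers of absolute value at most $4d\,4^b+1$, and an entry is positive exactly when the entity is qualified.

More generally, let $M$ be a finite matrix with probability distributions $\mu$ on its rows and $\nu$ on its columns. A **rectangle** is a product $G\times H$ of a set of rows and a set of columns, and its **measure** is $\mu(G)\nu(H)$. It is **$\varepsilon$-pure** if at most an $\varepsilon$ fraction of its measure lies on negative entries.

## 4 THE GROUPING ALGORITHM

CARVE (Alg. 1) builds one stratum at a time. It finds many unassigned entities that are mostly qualified for many unserved tasks, and it forms a stratum from $n$ of them. Measures in Lines 3 and 4 are uniform.

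> **Algorithm 1** CARVE$(q,\varepsilon,K)$
>
> 1. Let $X$ be the set of entities and $Y$ the set of tasks with $T(\tau)\ge q$.
> 2. **while** $Y\neq\emptyset$ **do**
> 3. &emsp;**Find** an $(\varepsilon/2)$-pure rectangle $G\times H\subseteq X\times Y$ of largest measure.
> 4. &emsp;**Choose** $S\subseteq G$ with $|S|=n$ such that $S\times H$ is $(\varepsilon/2)$-pure.
> 5. &emsp;Make $S$ a stratum and remove it from $X$.
> 6. &emsp;Remove from $Y$ every task for which at least $(1-\varepsilon)n$ members of $S$ qualify.
> 7. Divide the remaining entities arbitrarily into strata of size $n$.

## 5 THEORETICAL GUARANTEES

The number of rounds is controlled by the rectangle found in Line 3.

**Theorem 1 (Dense Rectangles).** *Let $M$ have rank at most $r$ and nonzero integer entries of absolute value at most $U$. Let $\mu,\nu$ be any distributions on its rows and columns, and let $q,\varepsilon\in(0,1/2]$. Suppose the positive entries have measure at least $q$, and put $B:=\log(4rU)$. Then there is an $\varepsilon$-pure rectangle $G\times H$ with*
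$$\log\frac1{\mu(G)\nu(H)}\ \le\ C\Big(\sqrt{rB\ell}+\ell+\sqrt r\,\big(B+\log\tfrac1\varepsilon\big)\Big),$$
*where $C$ is an absolute constant.*

The proof, in App. A.1–A.3, has two stages. The first finds a rectangle with positive average, which raises the density of positive entries to at least $1/(U+1)$. The second repeatedly multiplies the ratio of positive to negative squared mass by four, at a cost of $2^{-O(\sqrt r)}$ each time. Only $O(\log(U/\varepsilon))$ repetitions are needed.

**Theorem 2 (CARVE Guarantees).** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $b\ge\log d$ and $q,\varepsilon\in(0,1/2]$, and suppose*
$$\log K\ \ge\ C\Big(\sqrt{db\ell}+\ell+\sqrt d\,\big(b+\log\tfrac1\varepsilon\big)\Big). \tag{2}$$
*Then, for every collective whose size is divisible by $K$, CARVE outputs a $(q,\varepsilon)$-concentrating grouping. For fixed $\varepsilon$ and $b\le\ell\le db$, the right side of (2) is $O(\sqrt{db\ell})$.*

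*Proof.* Let $1/\Lambda$ be the measure guaranteed by Thm. 1 with rank $d+1$, entry bound $4d\,4^b+1$, density $q/2$ and purity $\varepsilon/2$. Here $B=O(b)$, because $b\ge\log d$. Let $F=2^{O(db)}$ bound the number of tasks, and put $J:=\lceil2\Lambda\ln(2F)\rceil$. For large $C$, condition (2) gives $K\ge2J/q$.

During the first $J$ rounds, at most $Jn\le qN/2$ entities are removed. Hence $|X|\ge N/2$, and every task in $Y$ is met by at least a fraction $q/2$ of $X$. Apply Thm. 1 to the matrix (1) restricted to $X\times Y$. The rectangle in Line 3 then satisfies
$$|G|\ge\frac{N}{2\Lambda}\ge n,\qquad |H|\ge\frac{|Y|}{\Lambda}.$$

For a uniformly random $n$-subset $S$ of $G$, the expected fraction of negative entries in $S\times H$ is at most $\varepsilon/2$. So Line 4 can be carried out. By Markov's inequality, Line 6 removes at least half of $H$.

After $J$ rounds at most $F(1-1/(2\Lambda))^J<1$ tasks remain. The loop therefore ends within $J$ rounds, and every task has been served. □

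A concentrating grouping makes discovery immediate. For a weight vector $w$, let $\theta_q(w)$ be the largest $\theta$ with $T(w,\theta)\ge q$. This is the top-$q$ score of the whole collective.

**Corollary 1 (One-Query Discovery).** *Let $\delta\in(0,1)$, and assume the hypotheses of Thm. 2 with $\varepsilon=\delta/3$. There are a grouping and summaries of $O(d/\delta^2)$ records per stratum such that, for every $w$, one query returns an entity of score at least $\theta_q(w)$ with probability at least $1-\delta$.*

*Proof.* We use the following form of the $\varepsilon$-approximation theorem (Talagrand, 1994). Every finite multiset in $\mathbb R^d$ has a sample of $O(d/\varepsilon^2)$ points that estimates the mass of every halfspace to within $\varepsilon$. Each stratum publishes such a sample, which gives estimates $\hat T_c$.

The coordinator takes the largest $\hat\theta$ for which some stratum has $\hat T_c(w,\hat\theta)\ge1-2\varepsilon$, and queries that stratum. By Thm. 2, $\hat\theta\ge\theta_q(w)$. The chosen stratum has $T_c(w,\hat\theta)\ge1-3\varepsilon$. □

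With fewer groups, almost none of this saving can be guaranteed.

**Theorem 3 (Lower Bound).** *For every $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ with the following property. Suppose*
$$C_\varepsilon\log d\le b\le\ell\le\frac{db}{C_\varepsilon}\qquad\text{and}\qquad\log K\le\frac{\sqrt{db\ell}}{C_\varepsilon}.$$
*Then there is a collective such that, under every grouping into $K$ strata, some task has $T(\tau)\ge q$ and $T_c(\tau)\le q^{1-\varepsilon}$ for all $c$. On this task, a coordinator making $Q$ queries succeeds with probability at most $2Qq^{1-\varepsilon}$, even if it knows the contents of every stratum.*

The proof is in App. A.4–A.5. The hard tasks are systems of about $\ell/b$ linear equations. Adding the squares of the equations turns a system into a single linear task. Squaring also squares the number of variables in each equation, which accounts for the square root.

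Together, Thms. 2 and 3 show that, in the range of Thm. 3, the worst-case cost falls from $\Omega(q^{-1+\varepsilon})$ queries to one query at $\log K=\Theta(\sqrt{db\ell})$.

## 6 SCOPE OF THE SQUARE-ROOT LAW

**Two constraints.** At $b=\ell$, Thm. 2 gives $\log K=O(\sqrt d\,\ell)$. This does not follow from VC dimension or record length alone. An equation $\langle w,a\rangle=\theta$ is a conjunction of two linear tasks, and equations already require an exponent linear in $d$.

**Proposition 1.** *For every $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ such that the following holds. If $d\ge C_\varepsilon$, $C_\varepsilon\log d\le\ell\le b$ and $\log K\le d\ell/C_\varepsilon$, then the conclusion of Thm. 3 holds for tasks of the form $\langle w,a\rangle=\theta$.*

The proof is in App. A.5.

**Entirely qualified strata.** For $\pm1$ records and weights and $q=1/2$, Thm. 2 gives strata of density $1-1/d$ with $K=2^{O(\sqrt d\log d)}$. Density one, as required of an Mnet, needs exponentially many groups in $d$.

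**Proposition 2.** *Let the collective contain equally many copies of each record in $\{\pm1\}^d$. If a grouping has an entirely qualified stratum for every task $(w,0)$ with $w\in\{\pm1\}^d$, then $K\ge e^{d/8}$.*

*Proof.* Some stratum serves a set $H$ of weight vectors of uniform measure at least $1/K$. Its set of records $G$ also has measure at least $1/K$.

Let $f$ be the Hamming distance to $G$. Then $f=0$ on $G$ and $f\ge d/2$ on $-H$. On one of these two sets, $f$ differs from its mean by at least $d/4$ in a fixed direction. The bounded-differences inequality (McDiarmid, 1989) bounds the measure of that set by $e^{-2(d/4)^2/d}=e^{-d/8}$. □

**Pure lists of requirements.** Exact rectangles do exist when no entity can exceed the threshold. For a list of requirements, the number of violations is a non-negative low-rank matrix whose zeros are the qualified pairs. In this case the row-sum idea behind Thm. 1 takes a simple form.

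**Proposition 3.** *Let $M$ have rank at most $r$ and entries in $\{0,\dots,U\}$, and suppose its zeros have measure at least $q$. For every integer $k\ge1$, it has an all-zero rectangle of measure at least $q^k(kU+1)^{-r/k}$.*

*Proof.* By two applications of Jensen's inequality, $k$ independent rows and $k$ independent columns form an all-zero array with probability at least $q^{k^2}$. The sum $f$ of the $k$ rows is determined by its values on a column basis, so it has at most $(kU+1)^r$ possible values.

Let $H_f$ be the zero set of $f$, and let $G_f$ be the set of rows vanishing on $H_f$. By non-negativity, an all-zero array with row sum $f$ has its rows in $G_f$ and its columns in $H_f$. Thus $q^{k^2}\le\sum_f(\mu(G_f)\nu(H_f))^k$, and the largest term gives the claim. □

Lovett (2016) conjectured that a real rank-$r$ matrix with an $\varepsilon$ fraction of nonzero entries has an all-zero submatrix of relative size $2^{-O(\sqrt{\varepsilon r})}$. Hunter et al. (2024) treat non-negative integer matrices whose *average* entry is at most $\varepsilon$. For $\varepsilon\le1/2$, take $q=1-\varepsilon$ and $k=\lceil\sqrt{r\log(2rU/\varepsilon)/\varepsilon}\rceil$ in Prop. 3. This gives relative size $2^{-O(\sqrt{\varepsilon r\log(2rU/\varepsilon)})}$ for entries in $\{0,\dots,U\}$, with no condition on the average.

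## 7 CONCLUSION

For linear tasks in the precision range of Thm. 3, we determined the number of balanced groups needed for constant-cost discovery, up to a constant factor in its logarithm. The concentration that sketch-based search assumes can always be arranged with $2^{O(\sqrt{db\log(1/q)})}$ groups, and in the worst case this order is necessary. It remains open whether $(1/q)^{O(\sqrt d)}$ groups suffice at arbitrary precision, and whether concentrating groupings can be computed without enumerating the tasks.

## A APPENDIX

App. A.1–A.3 prove Thm. 1. App. A.4–A.5 prove Thm. 3 and Prop. 1. Rows and columns of probability zero are discarded. Unless stated otherwise, expectations are over independent $x\sim\mu$ and $y\sim\nu$.

### A.1 A rectangle with positive average

**Lemma 1.** *Under the hypotheses of Thm. 1, for every integer $k\ge1$ there is a rectangle on which $M$ has positive average and whose measure is at least*
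$$\frac{q^{k+1}}{4kU\,(2kU+1)^{r/k}} .$$

*Proof.* Write $v_x:=M(x,\cdot)$ for row $x$. A vector in the row space is determined by its values on a column basis. Hence a sum of $k$ rows takes at most $Z:=(2kU+1)^r$ values. Put
$$\Gamma:=2kZ^{1/k}/q .$$

**Step 1 (central vectors).** Call a vector *central* if it equals $\sum_x\mu'(x)v_x$ for some probability distribution $\mu'\le\Gamma\mu$. The central vectors form a nonempty compact convex set.

If $z$ is not central, choose a linear functional $\phi$ with $\phi(z)>\phi(z')$ for every central $z'$, and set
$$S_z:=\{x:\phi(v_x)\ge\phi(z)\}.$$
Then $\mu(S_z)<1/\Gamma$. Otherwise, conditioning $\mu$ on $S_z$ would give a central vector $z'$ with $\phi(z')\ge\phi(z)$. Moreover, every tuple of rows with mean $z$ has a member in $S_z$.

**Step 2 (most tuples have a central submean).** Call a tuple of rows *peripheral* if none of its nonempty subtuples has a central mean. Let $p_j(f)$ be the probability that $j$ independent rows form a peripheral tuple with sum $f$. Put $p_j^*:=\max_fp_j(f)$ and $p_0^*:=1$.

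If $p_j(f)>0$, then $f/j$ is not central, so every tuple counted by $p_j(f)$ has a member $x\in S_{f/j}$. Deleting that member leaves a peripheral tuple with sum $f-v_x$. A union bound over its position gives
$$p_j(f)\ \le\ j\sum_{x\in S_{f/j}}\mu(x)\,p_{j-1}(f-v_x)\ \le\ \frac j\Gamma\,p^*_{j-1}.$$
Thus $p_k^*\le k!/\Gamma^k$. Summing over the possible values of $f$, a random $k$-tuple is peripheral with probability at most
$$Z\,(k/\Gamma)^k=(q/2)^k\le q^k/2 .$$

**Step 3 (many columns).** For a tuple $\mathbf x=(x_1,\dots,x_k)$, let $H(\mathbf x)$ be the set of columns on which all its rows are positive. By Jensen's inequality,
$$\mathbb E_{\mathbf x}\,\nu(H(\mathbf x))=\mathbb E_y\big[\mu\{x:M(x,y)>0\}^k\big]\ge q^k .$$
Peripheral tuples contribute at most $q^k/2$ to this expectation. So some tuple that is not peripheral has $\nu(H)\ge q^k/2$, where $H=H(\mathbf x)$.

One of its subtuples has a central mean $z=\sum_x\mu'(x)v_x$. Positive entries are at least 1, so $z(y)\ge1$ for every $y\in H$.

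**Step 4 (the rectangle).** The function $g:=\mu'/(\Gamma\mu)$ takes values in $[0,1]$, and
$$\mathbb E\big[g(x)\mathbf 1_H(y)M(x,y)\big]=\frac1\Gamma\,\mathbb E_y[\mathbf 1_H(y)z(y)]\ge\frac{q^k}{2\Gamma}.$$
The left side does not decrease when $g$ is replaced by the indicator of
$$G:=\{x:\mathbb E_y[\mathbf 1_H(y)M(x,y)]>0\}.$$
Therefore $M$ has positive average on $G\times H$. Since $M\le U$, this rectangle has measure at least $q^k/(2\Gamma U)$, which is the stated bound. □

### A.2 Purifying a rectangle

This stage does not use integrality.

**Lemma 2.** *Let $M$ be a real matrix of rank at most $r$ with $1\le|M(x,y)|\le U$ everywhere. Suppose its positive entries have measure at least $q_1>0$. For every $\varepsilon\in(0,1/2]$ there is an $\varepsilon$-pure rectangle of measure at least $(q_1\varepsilon/U)^{C\sqrt r}$, where $C$ is an absolute constant.*

*Proof.* For a rectangle $R$, define its positive and negative squared masses
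$$W_+(R):=\mathbb E\big[\mathbf 1_R\mathbf 1_{\{M>0\}}M^2\big],\qquad W_-(R):=\mathbb E\big[\mathbf 1_R\mathbf 1_{\{M<0\}}M^2\big].$$
Put $t:=\lceil36\sqrt r\rceil$. We first show that every rectangle $R=G\times H$ with masses $W_+,W_->0$ has a subrectangle whose masses $W'_+,W'_-$ satisfy
$$W'_+\ \ge\ 4\,\frac{W_+}{W_-}\,W'_-\ +\ \frac{W_+}{2^{2t+1}} . \tag{3}$$

**Step 1 (normalization on $R$).** The columns of $M|_R$ span a subspace of $L^2(\mu(\cdot\mid G))$ of dimension at most $r$. Choose an orthonormal basis of it. Let $u_x$ list the values of the basis functions at $x$, and let $w_y$ list the coefficients of column $y$. With expectations conditional on $R$,
$$M(x,y)=\langle u_x,w_y\rangle,\qquad\mathbb E\|u_x\|^2\le r,\qquad\mathbb E\|w_y\|^2=\mathbb E M^2 .$$
All these vectors are nonzero, because $M$ has no zero entry.

Let $\rho(x,y):=M(x,y)/(\|u_x\|\|w_y\|)$ and $\gamma:=1/\sqrt{32r}$. Since $x$ and $y$ remain independent conditional on $R$,
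$$\mathbb E\big[M^2\mathbf 1_{\{|\rho|\le\gamma\}}\big]\le\gamma^2\,\mathbb E\|u_x\|^2\,\mathbb E\|w_y\|^2\le\tfrac1{32}\,\mathbb EM^2 .$$
So the entries of $R$ with $|\rho|\le\gamma$ carry squared mass at most $(W_++W_-)/32$.

**Step 2 (random hyperplanes).** Draw independent standard Gaussian vectors $z_1,\dots,z_t$. Keep row $x$ if $\langle u_x,z_i\rangle>0$ for all $i$, and keep column $y$ if $\langle w_y,z_i\rangle>0$ for all $i$. Two vectors at angle $\alpha$ both have positive inner product with $z_i$ with probability $(\pi-\alpha)/(2\pi)$. Hence an entry survives with probability $4^{-t}\kappa(\rho)$, where
$$\kappa(\rho):=\big(1+\tfrac2\pi\arcsin\rho\big)^t .$$
The function $\kappa$ is increasing, and $\kappa(0)=1$. Since $\frac2\pi\arcsin\gamma\ge1/(9\sqrt r)$, Bernoulli's inequality gives $\kappa(\gamma)\ge16$. Also $\kappa(-\gamma)\le1/\kappa(\gamma)\le1/16$.

**Step 3 (progress).** In this step, expectations are over $z_1,\dots,z_t$.

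If $W_+\ge W_-$, then the entries with $\rho>\gamma$ carry squared mass at least $15W_+/16$. Therefore
$$4^t\,\mathbb EW'_+\ge15W_+,\qquad4^t\,\mathbb EW'_-\le W_- .$$
If $W_+<W_-$, then the negative entries with $|\rho|\le\gamma$ carry squared mass at most $W_-/16$. Therefore
$$4^t\,\mathbb EW'_+\ge W_+,\qquad4^t\,\mathbb EW'_-\le\tfrac1{16}W_-+\tfrac1{16}W_-=\tfrac18W_- .$$
In both cases $\mathbb EW'_+\ge8(W_+/W_-)\,\mathbb EW'_-$ and $\mathbb EW'_+\ge4^{-t}W_+$. It follows that
$$\mathbb E\Big[W'_+-4\frac{W_+}{W_-}W'_-\Big]\ge\tfrac12\,\mathbb EW'_+\ge\frac{W_+}{2^{2t+1}},$$
so some outcome satisfies (3).

**Step 4 (iteration).** Start from the whole matrix, where $W_+\ge q_1$ and $W_-\le U^2$. Apply (3)
$$j:=\big\lceil\log_4\big(U^4/(q_1\varepsilon)\big)\big\rceil$$
times, repeating Step 1 on each new rectangle and stopping early if $W_-=0$. The final rectangle $R$ satisfies
$$W_-(R)\le\varepsilon W_+(R)/U^2,\qquad W_+(R)\ge q_1\,2^{-(2t+1)j}.$$
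Its measure is at least $W_+(R)/U^2$, while its negative entries have measure at most $W_-(R)$. So $R$ is $\varepsilon$-pure. Its measure is at least $q_1U^{-2}2^{-(2t+1)j}$, which has the stated form. □

### A.3 Proof of Theorem 1

Apply Lem. 1 with $k:=\lceil\sqrt{rB/\ell}\rceil$. Since $\ell\ge1$ and $\log r\le B$, we have $\log k=O(B)$. The negative logarithm of the measure of the resulting rectangle is at most
$$(k+1)\ell+\log(4kU)+\frac rk\log(2kU+1)=O\big(\sqrt{rB\ell}+\ell+B\big).$$
The average of $M$ on this rectangle is positive. Positive entries are at most $U$ and negative entries are at most $-1$. So the positive entries have conditional measure at least $1/(U+1)$.

Apply Lem. 2 inside this rectangle, with the conditional distributions and $q_1=1/(U+1)$. This yields an $\varepsilon$-pure rectangle and adds $O(\sqrt r\,(B+\log(1/\varepsilon)))$ to the negative logarithm of the measure. □

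### A.4 The equation ensemble

Fix $\eta\in(0,1/10]$ and integers $m\ge1$, $D\ge8/\eta^2$ and $L$ with $L^\eta\ge2D$. Let $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_m)$ be uniform, with blocks $x_i,y_i\in\{0,\dots,L-1\}^D$. For each $y$, let $t_i(y)$ be a most likely value of $\langle x_i,y_i\rangle$, and define
$$E_y:=\{x:\langle x_i,y_i\rangle=t_i(y)\text{ for all }i\le m\}.$$
The **equation ensemble** is the collective with $K$ copies of every $x$. Its tasks are the sets $E_y$.

**Lemma 3.** *Every task $E_y$ has mass at least $L^{-(2+\eta)m}$. If $K\le L^{\eta^2Dm/10}$, then under every grouping at least half of all $y$ satisfy $T_c(E_y)<L^{-(2-6\eta)m}$ in every stratum $c$.*

*Proof.* Each inner product takes at most $DL^2\le L^{2+\eta}$ values, and the blocks are independent. This proves the first claim.

**Step 1 (character sums).** By Bertrand's postulate, there is a prime $p$ with $L^{2-2\eta}\le p\le2L^{2-2\eta}$. In particular $p\ge L$. Write $e_p(s):=\exp(2\pi\mathrm i s/p)$.

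For $\alpha\ne0$ in $\mathbb F_p$, the $L\times L$ matrix $(e_p(\alpha uv))_{u,v}$ is a submatrix of a $p\times p$ Fourier matrix. Its operator norm is therefore at most $\sqrt p\le L^{1-\eta/2}$. For $\alpha=0$ the norm is $L$.

Operator norms multiply under Kronecker products. So if $\alpha\in\mathbb F_p^m$ has $j$ nonzero coordinates, and $g,h$ are complex functions bounded by 1 in modulus, then
$$\Big|\mathbb E\Big[g(x)h(y)\,e_p\Big(\sum_i\alpha_i\langle x_i,y_i\rangle\Big)\Big]\Big|\le L^{-\eta Dj/2}. \tag{4}$$

**Step 2 (one stratum).** Let $g(x)$ be the fraction of the copies of $x$ placed in stratum $c$. Then $\mathbb Eg=1/K$ and $\mathbb E_x[g\,\mathbf 1_{E_y}]=T_c(E_y)/K$. Equality over the integers implies equality modulo $p$, so
$$\mathbf 1_{E_y}(x)\le p^{-m}\sum_{\alpha\in\mathbb F_p^m}e_p\Big(\sum_i\alpha_i\big(\langle x_i,y_i\rangle-t_i(y)\big)\Big).$$
Multiply by $g(x)\mathbf 1_H(y)$, for any set $H$, and take expectations. We bound the terms in two ways.

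- At most $2^mp^{\eta m}$ vectors $\alpha$ have at most $\eta m$ nonzero coordinates. For each of them, the expectation has modulus at most $\nu(H)/K$.
- For every other $\alpha$, absorb the phase involving $t_i(y)$ into $h$. By (4), the expectation has modulus at most $L^{-\eta^2Dm/2}$.

Put $\beta:=L^{-(2-5\eta)m}$. Since $2\le L^\eta$ and $p^{1-\eta}\ge L^{2-4\eta}$, we have $2^mp^{-(1-\eta)m}\le\beta$. Therefore
$$\frac1K\,\mathbb E_y\big[\mathbf 1_H(y)\,T_c(E_y)\big]\le\frac{\beta\,\nu(H)}K+L^{-\eta^2Dm/2}.$$
Take $H=H_c:=\{y:T_c(E_y)\ge2\beta\}$. Using $\beta^{-1}\le L^{2m}$ and $\eta^2D\ge8$, we obtain
$$\nu(H_c)\le K\beta^{-1}L^{-\eta^2Dm/2}\le KL^{-\eta^2Dm/4}.$$

**Step 3 (all strata).** The union of the sets $H_c$ has measure at most
$$K^2L^{-\eta^2Dm/4}\le L^{-\eta^2Dm/20}\le L^{-2/5}\le\tfrac12 .$$
Every $y$ outside this union has $T_c(E_y)<2\beta\le L^{-(2-6\eta)m}$ for all $c$. □

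### A.5 Proofs of Theorem 3 and Proposition 1

**Common parameters.** Put $\eta:=\varepsilon/5$. For the value of $m$ chosen below, set
$$\lambda:=2^{\ell/((2+\eta)m)},\qquad L:=\lfloor\lambda\rfloor .$$
Suppose the conditions of Lem. 3 hold. Every task then has mass at least $\lambda^{-(2+\eta)m}=q$. Since $L\ge\lambda/2$ and $\lambda^\eta\ge4$, we have $L^{2-6\eta}\ge\lambda^{2-7\eta}$. So under every grouping some task has, in every stratum, density at most
$$q^{(2-7\eta)/(2+\eta)}\le q^{1-4\eta}\le q^{1-\varepsilon}.$$

**From density to queries.** Let $\beta':=q^{1-\varepsilon}$. The task has a qualified entity, so $\beta'\ge1/n$. If $Q\ge n/2$, the claimed bound $2Q\beta'$ is at least 1. Otherwise, each query before the first success reveals a qualified member with conditional probability at most $\beta'n/(n-Q)\le2\beta'$. The success probability is therefore at most $2Q\beta'$.

It remains to choose $m$ and $D$, check the conditions of Lem. 3, and realize the tasks.

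**Theorem 3.** Take
$$m:=\lceil2\ell/b\rceil,\qquad D:=\big\lfloor\sqrt{d/(2m)}\big\rfloor .$$
Since $\ell\ge b$, we have $2\ell/b\le m\le3\ell/b$, and hence $b/7\le\log\lambda\le b/4$. For sufficiently large $C_\varepsilon$, the hypotheses give the following.

- From $\ell\le db/C_\varepsilon$ we get $d/(2m)\ge C_\varepsilon/6$. So $D\ge8/\eta^2$ and $D\ge\frac12\sqrt{d/m}$.
- From $b\ge C_\varepsilon\log d$ we get $\log L\ge b/8$ and $L^\eta\ge2d\ge2D$.
- Consequently,
$$\frac{\eta^2Dm\log L}{10}\ge\frac{\eta^2\,b\sqrt{dm}}{160}\ge\frac{\eta^2\sqrt{db\ell}}{160}\ge\log K .$$

Thus Lem. 3 applies. Give $x$ the record consisting of all coordinates $x_{iu}$ and all products $x_{iu}x_{iv}$ within a block, padded with zeros. It has $m(D+D^2)\le d$ coordinates before padding, each at most $L^2\le2^b$.

Membership in $E_y$ is equivalent to $-\sum_i(\langle x_i,y_i\rangle-t_i(y))^2\ge0$, that is,
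$$\sum_{i,u}2t_i(y)\,y_{iu}\,x_{iu}-\sum_{i,u,v}y_{iu}y_{iv}\,x_{iu}x_{iv}\ \ge\ \sum_it_i(y)^2 .$$
This is a linear task on the record. Its weights are integers of absolute value at most $2DL^3\le L^4\le2^b$. □

**Proposition 1.** Take $m=1$ and $D=d$, and use $x$ itself as the record. The task $E_y$ is the equation $\langle y,x\rangle=t_1(y)$, and all coordinates and weights are less than $L\le2^b$.

For sufficiently large $C_\varepsilon$, the hypotheses give $D\ge8/\eta^2$, $\log L\ge\ell/3$ and $L^\eta\ge2D$. Finally,
$$\frac{\eta^2D\log L}{10}\ge\frac{\eta^2d\ell}{30}\ge\log K,$$
so Lem. 3 applies. □
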